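\documentclass[11pt,letterpaper]{article}
\usepackage[textwidth=6.5in,textheight=9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\w}{\mathsf{w}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rl}{\mathrm{R}}
\newcommand{\SL}{\mathcal{S}_{\Lambda}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\title{Near-optimal ReLU networks for Slepian functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
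\maketitle

\begin{abstract}
Neuman, Lerma Pineda, Bramburger and Brugiapaglia obtained a recovery guarantee for deep learning by emulating Slepian functions with ReLU networks. Their size bound is cubic in the bandwidth. We show how far it can be reduced. Let $\w\ge1$, $j\geq 0$, $0<\eps\le 1/2$ and $K\asymp\log((\w+j)/\eps)$. First, the $j$th $L^2$-normalized Slepian function of bandwidth $\w$ is approximated uniformly on $[-1,1]$, to accuracy $\eps$, by a network with $O(K\log K)$ nonzero weights, and every network of this accuracy has $\Omega(K)$ nonzero weights. Second, for a hyperbolic cross $\Lambda$ with largest index $j$ in any fixed dimension $d$, we prove a practical existence theorem with networks of size $O(\#\Lambda+K^{2d})$. Emulating the Slepian span by varying only the last layer requires size $\Omega(\#\Lambda+K)$. Both constructions use a network of size $O(K\log K)$ that computes the first $K$ monomials on $[0,1]$ to accuracy $e^{-K}$. Whether the factor $\log K$ is necessary remains open.
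\end{abstract}

\section{Introduction}

Slepian functions, also called prolate spheroidal wave functions, form the classical basis for bandlimited signals observed on an interval \cite{SP,ORX}. Neuman, Lerma Pineda, Bramburger and Brugiapaglia \cite{NLBB} recently used them to prove a \emph{practical existence theorem} (PET) in the sense of \cite{AD,ABDM}. They construct a neural network (NN) whose hidden layers emulate the Slepian functions indexed by a hyperbolic cross $\Lambda$. They then show that training its last layer on point samples is essentially as accurate as least squares in the Slepian basis.

Their emulation truncates a Legendre series at a degree $N_\star\gtrsim \w+\log(1/\eps)$, where $\w$ is the bandwidth and $\eps$ the accuracy. The resulting size bound is of order at least $N_\star^3$ for one function \cite[Proposition~5.10]{NLBB}, and $\#\Lambda\cdot N_\star^3$ for the trained network \cite[Theorem~3.3]{NLBB}. Opschoor and Schwab \cite{OS} emulate a polynomial of degree $p$ with size $O(p\log(p/\eps))$. This improves the exponent, but the bound remains superlinear in $\w$. We ask for the smallest size that is possible.

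Two lines of work suggest a much smaller answer. Deep ReLU networks produce oscillations cheaply by folding \cite{Tel}, so that $\cos(\w x)$ can be emulated with size $O(\log \w+\log^2(1/\eps))$ \cite{EPGB}. Oscillatory second-order equations also have slowly varying phase functions \cite{HBR}, which Zhang and Bremer \cite{ZB} used to evaluate Slepian functions numerically over a prescribed range of parameters. Bonami and Karoui \cite{BK} proved uniform leading-order approximations for indices beyond the Shannon number $2\w/\pi$. For our purpose, we need a short representation of arbitrary accuracy that holds for all indices, including those for which a turning point merges with a singular endpoint. We also need a cheaper way to emulate polynomials. The approximation of general bandlimited functions in high dimensions \cite{MYD} is a different problem, which we do not address.

\subsection{Main contributions}

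Let $j$ denote the largest Slepian index involved and let $K\asymp\log((\w+j)/\eps)$.

First, Theorem~\ref{thm:single} shows that the smallest ReLU network approximating the $j$th normalized Slepian function uniformly to accuracy $\eps$ has size between $cK$ and $CK\log K$. The constants are universal over $\w\geq1$, $j\geq0$ and $\eps\le1/2$. For fixed index and accuracy, the bound $\w^3$ can thus be replaced by $\log\w\,\log\log\w$, but not by $o(\log\w)$.

Second, Theorem~\ref{thm:pet} gives a PET in every fixed dimension $d$ with networks of size $O(\#\Lambda+K^{2d})$. Among networks that emulate the Slepian span by varying only their last layer, this is optimal up to a constant whenever $\#\Lambda\ge K^{2d}$.

Third, Proposition~\ref{prop:mono} emulates the first $K$ monomials simultaneously, to accuracy $e^{-K}$, with size $O(K\log K)$. The bound in \cite{OS} for this task is $O(K^2)$.

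\subsection{Paper outline}

Section~\ref{sec:setup} fixes the setting, and Section~\ref{sec:main} states the results. The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusion} lists what they leave open. Appendix~\ref{app} collects standard facts about networks.

\section{Setup}\label{sec:setup}

We write $\|\cdot\|_\infty$ for the supremum norm on $[-1,1]^d$, and $\|\cdot\|$ for the $L^2$-norm with respect to the uniform probability measure on this cube. The letters $c,C$ denote positive universal constants that may change from line to line; $c_d,C_d$ may depend on $d$. Target functions and data are real. Complex data can be split into real and imaginary parts.

\subsection{Slepian functions}

For $\w\geq1$ and $j\in\N_0=\N\cup\{0\}$, the Slepian function $\varphi=\varphi_{\w,j}$ is the $j$th bounded eigenfunction on $(-1,1)$ of the Sturm--Liouville problem
\begin{equation}\label{eq:ode}
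 (p\varphi')'+q\varphi=0,\qquad p(x):=1-x^2,\qquad q(x):=\chi-\w^2x^2,
\end{equation}
normalized by $\|\varphi\|=1$. We use the following classical facts \cite{ORX}. The function $\varphi$ is entire, real on $\R$, and even or odd. Its eigenvalue $\chi=\chi_{\w,j}$ satisfies
\begin{equation}\label{eq:chi}
 j(j+1)\le\chi\le j(j+1)+\w^2 .
\end{equation}
The tensor products $\varphi_{\w,\vec\nu}=\varphi_{\w,\nu_1}\otimes\dots\otimes\varphi_{\w,\nu_d}$, $\vec\nu\in\N_0^d$, are orthonormal. We write $\SL$ for the span of those with $\vec\nu\in\Lambda$. The hyperbolic cross of order $n\in\N$ and its cardinality \cite{DTU} are
\begin{equation}\label{eq:hc}
 \Lambda^{\rm HC}_{n-1}:=\Big\{\vec\nu\in\N_0^d:\prod_{k=1}^d(\nu_k+1)\le n\Big\},
 \qquad \#\Lambda^{\rm HC}_{n-1}\asymp_d n(1+\log n)^{d-1}.
\end{equation}

\subsection{Problem setting}

We use the network model of \cite{NLBB}. An NN $\Phi$ is a list of affine maps $z\mapsto A_lz+b_l$, $1\le l\le L$. Its realization $\Rl(\Phi)$ is their composition, with $\varrho(z)=\max\{z,0\}$ applied coordinatewise between consecutive maps. Its \emph{depth} is $L(\Phi)=L$, and its \emph{size} $W(\Phi)$ is the total number of nonzero entries of the $A_l$ and $b_l$. There are no skip connections.

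The next definition describes the kind of class that is trained in \cite{NLBB}.

\begin{definition}
A family $\{\Psi_g\}_{g\in\SL}$ of NNs is an \emph{$\eps$-accurate last-layer family} if its members differ only in their last affine map and
\[
 \|g-\Rl(\Psi_g)\|_\infty\le\eps\|g\|,\qquad \forall g\in\SL .
\]
It is \emph{linear} if the last affine map depends linearly on $g$.
\end{definition}

Given points $\vec y_1,\dots,\vec y_m\in[-1,1]^d$, we set $\|g\|_m^2:=\frac1m\sum_i g(\vec y_i)^2$. The stability constant of least squares in $\SL$ is
\[
 \alpha:=\min\{\|g\|_m: g\in\SL,\ \|g\|=1\}.
\]
The data are $f(\vec y_i)+\eta_i$, where $f$ is continuous and the noise $\vec e:=m^{-1/2}(\eta_i)_{i=1}^m$ is arbitrary.

\section{Main results}\label{sec:main}

Our bounds are expressed through the integer
\begin{equation}\label{eq:K}
 K(\w,j,\eps):=2+\Big\lceil\log\frac{\w+j}{\eps}\Big\rceil .
\end{equation}

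\subsection{Emulation of one Slepian function}

\begin{theorem}[Size of a Slepian network]\label{thm:single}
Let $\w\ge1$, $j\in\N_0$, $\eps\in(0,1/2]$ and $K=K(\w,j,\eps)$.
\begin{enumerate}[(i)]
\item There is an NN $\Phi$ with $\|\varphi_{\w,j}-\Rl(\Phi)\|_\infty\le\eps$ such that
\[
 L(\Phi)\le CK,\qquad W(\Phi)\le CK\log K,
\]
and all its weights and biases are at most $e^{CK}$ in modulus.
\item Every NN $\Phi$ with $\|\varphi_{\w,j}-\Rl(\Phi)\|_\infty\le\eps$ satisfies
\[
 W(\Phi)\ \ge\ L(\Phi)\log\Big(1+\frac{W(\Phi)}{L(\Phi)}\Big)\ \ge\ cK .
\]
\end{enumerate}
\end{theorem}

The weights in (i) are polynomially bounded in $(\w+j)/\eps$, while (ii) allows weights of any magnitude. Part (ii) also shows that depth is needed. At bounded depth the size grows at least like a power of $(\w+j)/\eps$, and a network of size polynomial in $K$ has depth $\Omega(K/\log K)$. The counting of affine pieces behind (ii) is standard \cite{Tel,LS,Yar}. The new ingredient is a curvature estimate, Proposition~\ref{prop:curv}, which gives the dependence on $\w$ and $j$ even for fixed $\eps$.

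\subsection{Practical existence theorem}

Placing the networks of Theorem~\ref{thm:single} side by side would cost order $K\log K$ per basis function. Sharing hidden layers reduces this to a constant, apart from an additive term.

\begin{theorem}[Practical existence theorem]\label{thm:pet}
Let $d,n\in\N$, $\w\ge1$, $\eps\in(0,1/2]$, $\Lambda=\Lambda^{\rm HC}_{n-1}$ and $K=K(\w,n-1,\eps)$.
\begin{enumerate}[(i)]
\item There is a linear $\eps$-accurate last-layer family with $L(\Psi_g)\le C_dK$ and
\[
 W(\Psi_g)\le\begin{cases} C(n+K\log K)&\text{if } d=1,\\ C_d(\#\Lambda+K^{2d})&\text{if } d\ge2.\end{cases}
\]
\item If the sample points satisfy $\alpha\ge2\eps$, then for every continuous $f$ and every $\vec e$, the loss $\sum_i|\Rl(\Psi)(\vec y_i)-f(\vec y_i)-\eta_i|^2$ has a unique minimizer $\Psi^\natural$ in this family, and
\[
 \|f-\Rl(\Psi^\natural)\|\le\Big(1+\frac3\alpha\Big)\inf_{g\in\SL}\big(\|f-g\|_\infty+\eps\|g\|\big)+\frac3\alpha\|\vec e\|_2 .
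\]
\item Every $\eps$-accurate last-layer family, linear or not, satisfies $\sup_gW(\Psi_g)\ge c_d(\#\Lambda+K)$.
\end{enumerate}
\end{theorem}

Thus the optimal size is of exact order $\#\Lambda$ when $\#\Lambda\ge K^{2d}$. For $d=1$ it is enough that $n\ge K\log K$.

The smaller networks need no additional samples. Let $\kappa:=\|\sum_{\vec\nu\in\Lambda}\varphi_{\w,\vec\nu}^2\|_\infty$ and $\beta,\delta\in(0,1)$. For independent uniform points, the condition
\[
 m\ge\big((1-\delta)\log(1-\delta)+\delta\big)^{-1}\kappa\log(\#\Lambda/\beta)
\]
gives $\alpha>\sqrt{1-\delta}$ with probability at least $1-\beta$; see \cite{CDL} and \cite[Theorem~5.7]{NLBB}. This is the event on which the PET of \cite{NLBB} is proved. On it, (ii) applies to every $\eps\le\frac12\sqrt{1-\delta}$.

\subsection{Discussion of the polynomial emulation}

Both upper bounds rest on the following result.

\begin{proposition}[Simultaneous emulation of monomials]\label{prop:mono}
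For every integer $K\ge2$ there is an NN with $K$ outputs, depth at most $CK$, size at most $CK\log K$, and entries bounded by $e^{CK}$, whose $k$th output differs from $x^k$ by at most $e^{-K}$ on $[0,1]$.
\end{proposition}

A real function that is holomorphic near $[0,1]$ is approximated to accuracy $\eps$ by a polynomial of degree $O(\log(1/\eps))$. By Lemma~\ref{lem:elem}(a) below, it is therefore emulated with size
\[
 O\big(\log(1/\eps)\log\log(1/\eps)\big),\qquad \eps\to0 .
\]
The corresponding bounds in \cite{EW,OSZ,OS} are of order $\log^2(1/\eps)$. See also \cite{LSW} for recent trade-offs between width and depth.

\section{Proofs}\label{sec:proofs}

Given an integer $K\ge2$, we call a quantity \emph{moderate} if its modulus is at most $e^{CK}$. We call an NN \emph{light} if it has depth at most $CK$, size at most $CK\log K$, and moderate entries. Neither notion changes when $K$ is replaced by a constant multiple of $K$. We abbreviate $\varphi=\varphi_{\w,j}$ and use the rules of Appendix~\ref{app} freely.

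\subsection{A preliminary result for both theorems}

\begin{lemma}\label{lem:basic}
Let $X:=(\w+j+1)^2$.
\begin{enumerate}[(a)]
\item We have $\|\varphi'\|_\infty\le X\|\varphi\|_\infty$ and $\|\varphi\|_\infty\le4\sqrt X$.
\item We have $\chi\ge\w/4$. If $j+1\le\w$, then $\chi\le4\w(j+1)$.
\item We have $\int_0^1q\varphi^2\,{\rm d}x\ge0$, and $\varphi^2$ is nonincreasing on the part of $[0,1]$ where $q\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:chi}, $|q|\le X$ on $[-1,1]$. The first bound follows from $p(x)\varphi'(x)=\int_x^1q\varphi$ for $x\in[0,1)$ and from parity. Hence $|\varphi|\ge\frac12\|\varphi\|_\infty$ on an interval of length $1/(2X)$, and so $1\ge\|\varphi\|_\infty^2/(16X)$.

(b) Write $\langle\cdot\rangle$ for the mean over $[-1,1]$. Since $p\ge p^2$, integration by parts gives
\[
 \chi=\langle p\varphi'^2+\w^2x^2\varphi^2\rangle\ge-2\w\langle xp\varphi\varphi'\rangle=\w\langle(1-3x^2)\varphi^2\rangle\ge\w-3\chi/\w .
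\]
As $\w\geq1$, this yields $\chi\ge\w/4$. For the upper bound, apply the min--max principle to the first $j+1$ Dirichlet sine functions of $[-a,a]$, where $a=\sqrt{(j+1)/\w}$. It gives $\chi\le(\pi(j+1)/(2a))^2+\w^2a^2\le4\w(j+1)$.

(c) The function $p\varphi\varphi'$ vanishes at $0$ and at $1$, and
\begin{equation}\label{eq:virial}
 (p\varphi\varphi')'=p\varphi'^2-q\varphi^2 .
\end{equation}
Integrating over $[0,1]$ gives the first claim. Integrating over $[x,1]$, where $q(x)\le0$, gives the second.
\end{proof}

\subsection{Preliminary results for Theorem~\ref{thm:single}}

The upper bound combines the next two statements. The first describes a Slepian function by $O(K)$ numbers.

\begin{proposition}\label{prop:structure}
Let $K\ge2+\log(\w+j)$ be an integer. Then $[-1,1]$ can be divided into at most $C$ intervals, on each of which $\varphi$ differs by at most $e^{-K}$ from a function of one of the following types.
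\begin{enumerate}
\item[(P)] A real polynomial of degree at most $CK$.
\item[(E)] The real part of a sum of at most two functions $e^{F(s)}$, where $s=\log|x-a|$ for some $a\in[-1,1]$, and
\[
 F(s)=\gamma s+\sum_{|k|\le CK}c_ke^{ks/2},\qquad \gamma,c_k\in\C .
\]
On the interval, $-CK\le s\le0$ and $\re F(s)\le CK$, and $\gamma$ and all terms $c_ke^{ks/2}$ are moderate.
\end{enumerate}
\end{proposition}

\begin{lemma}\label{lem:elem}
For every integer $K\geq 2$, each of the following functions is approximated to accuracy $e^{-K}$ by a light NN:
\begin{enumerate}[(a)]
\item a real polynomial on $[0,1]$ of degree at most $K$ that is bounded there by $e^K$;
\item $\exp$ on $(-\infty,K]$, and $\cos$ on $[-e^K,e^K]$;
\item $\log$ on $[e^{-K},e^K]$.
\end{enumerate}
\end{lemma}

The lower bound uses the following estimate, whose exponent we have not optimized.

\begin{proposition}\label{prop:curv}
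There is an interval $J\subset[-1,1]$ such that $|J|^2\min_J|\varphi''|\ge c(\w+j)^{1/20}$.
\end{proposition}

We prove Proposition~\ref{prop:mono} first, and then these three statements. The construction computes exponentials by one constant multiplication per binary digit, as in CORDIC \cite{Vol}. It groups the digits into blocks of geometrically varying length, as in the bit-burst algorithms of multiple-precision arithmetic \cite{Bre,CC}. Digit extraction by networks goes back to \cite{BMM} and is applied to polynomials in \cite{LS}. The median used in the last step is from \cite{LSYZ}. The saving comes from the fact that the $i$th digit only has to act on $O(K/i)$ exponentials.

\begin{proof}[Proof of Proposition~\ref{prop:mono}]
Choose $B=2^s$ with $10K\le B<20K$, and put $\theta:=2^{1-B}/3$.

\emph{Step 1: digits.} For $x\ge0$ and $1\le i<B$, let $\beta_i=1$ if $x-\sum_{l<i}\beta_l2^{-l}-2^{-i}\ge0$, and $\beta_i=0$ otherwise. Then $\hat x:=\sum_{i<B}\beta_i2^{-i}$ satisfies $0\le\min\{x,1\}-\hat x\le2^{1-B}$.

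The function $\varrho(z/\theta+1)-\varrho(z/\theta)$ equals the indicator of $\{z\ge0\}$ unless $-\theta<z<0$. So the digits can be extracted exactly, one after another and with $O(1)$ weights each, unless $x$ lies in
\[
 \mathcal B:=2^{1-B}\Z+(-\theta,0).
\]
Assume $x\notin\mathcal B$. In a first pass we accumulate the number $\sum_{i<B}\beta_i2^{i-B}$. It is not in $\mathcal B$, and its digits are $\beta_{B-1},\dots,\beta_1$. A second pass therefore supplies the digits in this reversed order while storing only one number.

\emph{Step 2: recursion.} For $D\in\N$ and $t\in[0,1]$, define $E_D(t)\in\R^D$ by
\[
 E_D(t)_k:=\sum_{l\ge0,\ l\equiv k\ ({\rm mod}\ D)}\frac{(Kt)^l}{l!},\qquad 0\le k<D,
\]
and let $E_\infty(t)_k:=(Kt)^k/k!$. Then $\|E_D(t)\|_1=e^{Kt}$ and $E_D(t+t')=E_D(t)*E_D(t')$, where $*$ is cyclic convolution. If vectors are padded with zeros, then for $D\le D'\le\infty$,
\begin{equation}\label{eq:pad}
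 \|E_{D'}(t)-E_D(t)\|_1\le2\sum_{l\ge D}\frac{(Kt)^l}{l!}\le2e^{2K}(t/2)^D .
\end{equation}

Start with the vector $E_2(0)=(1,0)$ and run through stages $r=s-1,\dots,0$. In stage $r$, first pad the vector to length $D_r:=B2^{-r}$. Then, for $i=2^{r+1}-1,\dots,2^r$, convolve it with $E_{D_r}(2^{-i})$ if $\beta_i=1$.

After stage $r$ the vector approximates $E_{D_r}(t_r)$, where $t_r:=\sum_{i\ge2^r}\beta_i2^{-i}$. Since $t_r/2\le2^{-2^r}$, we have $(t_r/2)^{D_r}\le2^{-B}$. By \eqref{eq:pad}, each padding adds at most $2e^{2K}2^{-B}$ to the $\ell^1$-error. All convolutions together amplify an error by at most $e^K$. The final vector is thus within $2se^{3K}2^{-B}\le\frac12e^{-K}$ of $E_\infty(\hat x)$. For $k\le K$, multiplying its $k$th entry by $k!/K^k\le1$ gives $\hat x^k$ to this accuracy.

\emph{Step 3: cost.} We carry out stage $r$ in discrete Fourier coordinates, storing complex numbers as pairs. The radix-two fast Fourier transform and its inverse take $O(\log D_r)$ linear layers with $O(D_r)$ weights each. Between them, each conditional convolution has the coordinatewise form $z\mapsto z+\beta_i(\mu-1)z$, with moderate constants $\mu$. The values $z$ are moderate too. For $\beta\in\{0,1\}$ and $u\in[-M,M]$,
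\[
 \beta u=\varrho(u+M\beta-M)-\varrho(-u+M\beta-M).
\]
Hence each of the $2^r$ digits of stage $r$ costs $O(1)$ layers and $O(D_r)$ moderate weights. The total size is at most
\[
 CB+C\sum_{r=0}^{s-1}\big(2^rD_r+D_r\log D_r\big)\le CB\log B,
\]
and the depth is $O(B+s^2)=O(K)$.

\emph{Step 4: exceptional inputs.} For $x\in[0,1]$, at most one of $x$, $x+\theta$, $x+2\theta$ lies in $\mathcal B$. For each of the others, the $k$th output is within $\frac12e^{-K}+K2^{1-B}\le e^{-K}$ of $x^k$. We run three copies of the network on these inputs and take the coordinatewise median.
\end{proof}

In the next proof, the Liouville--Green (WKB) expansion is obtained by the usual iteration of the Riccati equation. We run it on annuli, because one Laurent series then covers arbitrarily many dyadic scales. This use of annuli is borrowed from the complex cells of Binyamini and Novikov \cite{BN}.

\begin{proof}[Proof of Proposition~\ref{prop:structure}]
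The function $u:=\sqrt{1-x^2}\,\varphi$ satisfies $u''+Qu=0$, where
\[
 Q(x):=\frac{(\chi-\w^2x^2)(1-x^2)+1}{(1-x^2)^2}.
\]
Let $Z\subset\C$ be the set of zeros and poles of $Q$. It contains $\pm1$ and has at most six points. Let $A$ be a large universal constant, fixed in Step 2.

\emph{Step 1: partition.} Call an interval $\{a+\sigma t:r\le t\le R\}$, with $\sigma=\pm1$, \emph{regular} if no $z\in Z$ satisfies $r/A<|z-a|<AR$.

For each $z\in Z$, mark the point of $[-1,1]$ nearest to $z$. Cut $[-1,1]$ at the marked points and halfway between neighbouring ones. Each piece has the form $\{a+\sigma t:0\le t\le T\}$, with $a$ marked and $T\le1$, and on it $\dist(a+\sigma t,Z)\ge t$. By Lemma~\ref{lem:basic}(a), $\|\varphi'\|_\infty\le e^{4K}$. So on the part $t\le e^{-5K}$ a constant approximates $\varphi$ well enough.

From $[e^{-5K},T]$ remove the ranges $|z-a|/A\le t\le A|z-a|$, for $z\in Z$. What remains gives at most seven regular intervals. Divide the removed set into a bounded number of intervals $[t_1,t_2]$ with $t_2-t_1\le\ell:=t_1/(4A)$. Each of these is regular with respect to the new centre $a+\sigma(t_1-\ell)$, with $r=\ell$ and $R\le2\ell$. Indeed, this centre is at distance at least $t_1/2\ge AR$ from $Z$.

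It remains to treat one regular interval. It has $e^{-CK}\le r\le R\le1$, and its distance from $Z$ is at least $e^{-5K}$.

\emph{Step 2: logarithmic variable.} Put $x=a+\sigma e^s$ for $s\in I_0:=[\log r,\log R]$, and $v(s):=e^{-s/2}u(x)$. Then
\[
 v''=Pv,\qquad P(s):=\tfrac14-e^{2s}Q(a+\sigma e^s).
\]
The functions $v$, $v'$ and $P$ are real and moderate on $I_0$. For an interval $I$, let $\Sigma_\rho(I):=\{s\in\C:\dist(\re s,I)\le\rho\}$. By regularity, on $\Sigma_4(I_0)$ each factor $x-z$, $z\in Z$, equals either $\sigma e^s(1+O(1/A))$ throughout or $(a-z)(1+O(1/A))$ throughout. Fix $A$ so large that, on this strip,
\begin{equation}\label{eq:P}
 P(s)=\tfrac14+P_0e^{\mu s}(1+\vartheta(s)),\qquad |\vartheta|\le\tfrac1{10},
\end{equation}
with a constant $P_0\neq0$ and an integer $|\mu|\le6$. The function $P$ is holomorphic and $2\pi i$-periodic. The estimate of the factors also shows that $P$ and $1/(1-x^2)$ are moderate on the whole strip.

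Let $N=C_1K$, where the integer $C_1\ge4$ is chosen in Step 3. Since $|P_0|e^{\mu s}$ is monotone, $I_0$ splits into at most two intervals $I=[s_1,s_2]$. On one of them $|P_0|e^{\mu s}\ge e^{30}N^2$, and on the other the reverse inequality holds.

\emph{Step 3: large $P$.} Write $\Sigma_\rho=\Sigma_\rho(I)$. By \eqref{eq:P}, $P=P_0e^{\mu s}(1+\tilde\vartheta)$ with $|\tilde\vartheta|\le\frac15$ on $\Sigma_4$. So $P$ has a holomorphic $4\pi i$-periodic square root $\lambda$ there, and $|\lambda|\ge2N$. Cauchy's estimate gives $|\lambda'/\lambda|\le4$ on $\Sigma_3$. As $P$ is real and nonzero on $I$, we may choose the sign so that $\re\lambda\ge0$ on $I$.

For each sign define $z_0:=0$ and
\[
 z_{k+1}:=-\frac{\lambda'}{2\lambda}\mp\frac{z_k'+z_k^2}{2\lambda}.
\]
We claim that $|z_{k+1}-z_k|\le2^{1-k}$ on $\Sigma_{3-k/N}$ for $0\le k\le N$. This is clear for $k=0$. If it holds for all smaller indices, then $|z_k|,|z_{k-1}|\le4$ on $\Sigma_{3-(k-1)/N}$. Cauchy's estimate on discs of radius $1/N$ then gives
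\[
 |z_{k+1}-z_k|\le\frac{N+8}{4N}\,2^{2-k}\le2^{1-k}\qquad\text{on }\Sigma_{3-k/N},
\]
which proves the claim. The functions $y_\pm:=\pm\lambda+z_N$ are holomorphic and $4\pi i$-periodic. On $\Sigma_2$ they satisfy $|y_\pm\mp\lambda|\le4$ and
\[
 |y_\pm'+y_\pm^2-P|=2|\lambda|\,|z_N-z_{N+1}|\le e^{CK}2^{-N}.
\]

Put $G_\pm:=v'-y_\pm v$. On $I$ we have
\[
 G_\pm'+y_\pm G_\pm=(P-y_\pm'-y_\pm^2)v,\qquad
 \varphi=\omega\,(G_--G_+),\qquad \omega:=\frac{e^{s/2}}{\sqrt{1-x^2}\,(y_+-y_-)} .
\]
Here $|y_+-y_-|\ge1$, so $\omega$ is moderate. Solve the equation for $G_+$ forward from $s_+:=s_1$, and the equation for $G_-$ backward from $s_-:=s_2$. Since $\re y_+\ge-4$ and $\re y_-\le4$ on $I$, the propagators in these directions are bounded by $e^{4|I|}\le e^{CK}$. Variation of constants gives
\[
 |\varphi-f_+-f_-|\le e^{CK}2^{-N},\qquad
 f_\pm(s):=\mp\,\omega(s)\,G_\pm(s_\pm)\exp\Big(-\int_{s_\pm}^sy_\pm\Big),
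\]
and $f_\pm$ are moderate on $I$. None of these constants $C$ depends on $C_1$. We fix $C_1$ so that the error is at most $\frac12e^{-K}$.

Let $f$ be $f_+$ or $f_-$. If $|f|\le\frac14e^{-K}$ on $I$, discard it. Otherwise $f$ has no zeros, and a branch of $\log f$ is $O(K)$ at some point of $I$. Its derivative is
\[
 \frac{f'}{f}=\frac12+\frac{\sigma xe^s}{1-x^2}-\frac{(y_+-y_-)'}{y_+-y_-}-y_\pm .
\]
This function is holomorphic, $4\pi i$-periodic and moderate on $\Sigma_1$. It therefore has a Laurent expansion $\sum_{k\in\Z}\psi_ke^{ks/2}$ with $|\psi_ke^{ks/2}|\le e^{CK-|k|/2}$ on $I$. Integration gives
\[
 \log f=c_0+\psi_0s+\sum_{k\ne0}\frac{2\psi_k}{k}e^{ks/2},
\]
with $c_0$ moderate. Truncating at a sufficiently large multiple of $K$ yields a function $F$ as in (E) with $|e^F-f|\le\frac14e^{-K}$. Taking real parts settles this case.

\emph{Step 4: small $P$.} Now $|P|\le CN^2$ on $\Sigma_1(I)$. Continue $v$ to this strip as a solution of $v''=Pv$. Apply Gr\"onwall's inequality to $|v|+|v'|/N$ along the segments from $s_2$ to $s_2+1+i\tau$, $|\tau|\le\pi$. It shows that $v$ is moderate at their endpoints. The identity $\varphi(x)^2=e^sv^2/(1-x^2)$ persists under continuation, so $\varphi$ is moderate on the circle $|x-a|=e^{s_2+1}$. Since $\varphi$ is entire, its Taylor polynomial at $a$ of degree $CK$ has error at most $e^{-K}$ for $|x-a|\le e^{s_2}$. This is type (P).
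\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:elem}]
(a) By the Bernstein--Walsh growth inequality, the polynomial is moderate on the unit circle, so its coefficients are moderate. Append a linear layer to the network of Proposition~\ref{prop:mono}, taken with a large multiple of $K$.

(b) For $\exp$, clamp the input to $[-2K,K]$, rescale, and apply (a) to a Taylor polynomial of degree $CK$. For $\cos$, we use folding as in \cite{Tel,EPGB}. For $i\ge1$, the map $z\mapsto|z-2^i\pi|$ preserves the cosine and sends $[0,2^{i+1}\pi]$ into $[0,2^i\pi]$. Starting from $|z|$, we reach $[0,2\pi]$ after $O(K)$ such maps, and there (a) applies again.

(c) Let $\ell$ be the piecewise affine interpolant of $\log$ at the points $2^k$, $|k|\le2K$. On $[1,2]$, the function $g(\tau):=\log\tau-(\tau-1)\log2$ satisfies $0\le g(\tau)\le\min\{\tau-1,2-\tau\}$. For $b\in\{0,1\}$, define continuous piecewise affine functions $\sigma_b$ and $T_b$ as follows. On $[2^k,2^{k+1}]$ with $k\equiv b \pmod 2$, put $\sigma_b(t):=2^{-k}t$ and $T_b:=\min\{\sigma_b-1,2-\sigma_b\}$. On the other dyadic intervals, $\sigma_b$ decreases affinely from $2$ to $1$, and $T_b:=0$. Then
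\[
 \log t=\ell(t)+\min\{g(\sigma_0(t)),T_0(t)\}+\min\{g(\sigma_1(t)),T_1(t)\}.
\]
The functions $\ell,\sigma_b,T_b$ have $O(K)$ breakpoints and moderate slopes. The function $g$ is handled by (a) and its Taylor series at $3/2$.
\end{proof}

The last proof of this subsection looks for curvature near the point where the Liouville--Green approximation stops being valid. This point also appears in Osipov's Pr\"ufer analysis \cite{Osi}. The quantity $S$ below is the classical Sonin function.

\begin{proof}[Proof of Proposition~\ref{prop:curv}]
Put
\[
 x_*:=\min\{1,\sqrt\chi/\w\},\qquad \Omega:=x_*\sqrt\chi,\qquad M:=\|\varphi\|_\infty .
\]
Lemma~\ref{lem:basic}(b) gives $\Omega\ge1/4$. On $[0,x_*)$ define
\[
 V:=pq,\qquad S:=\varphi^2+\frac pq\varphi'^2,\qquad
 \zeta:=-\frac{pV'}{2V^{3/2}}=\frac{x}{\sqrt V}\Big(1+\frac{\w^2p}{q}\Big).
\]
There we have
\begin{equation}\label{eq:V}
 V\ge\chi(1-x/x_*)^2,\qquad 0\le-V'=2x(q+\w^2p)\le4\chi/x_* .
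\end{equation}
By \eqref{eq:ode}, $S'=-V'(p\varphi'/V)^2\ge0$ and $(VS)'=V'\varphi^2\le0$.

Let $\zeta_0\in(0,1)$ be a small universal constant, fixed in Step 1, and let $\Omega_0:=16/\zeta_0$. If $\Omega\le\Omega_0$, put $y:=0$. Otherwise let $y$ be the first point with $\zeta(y)=\zeta_0$. It exists because $\zeta(0)=0$ and $\zeta\to\infty$ at $x_*$. In this second case, \eqref{eq:V} gives
\begin{equation}\label{eq:y}
 1-\frac y{x_*}\le\sqrt{V(y)/\chi}\le\Big(\frac2{\zeta_0\Omega}\Big)^{1/3}\le\frac12 .
\end{equation}

\emph{Step 1: there is an interval $J$ with $|J|^2\min_J|\varphi''|\ge c\sqrt{S(y)}$.} Suppose $\Omega>\Omega_0$, and let $h:=\sqrt{p(y)/q(y)}$. Then
\[
 \zeta_0=yh\Big(\frac1{p(y)}+\frac{\w^2}{q(y)}\Big)\ge\frac{yh}{x_*^2},
\]
so $h\le4\zeta_0y$ by \eqref{eq:y}. For $|x-y|\le4h$ it follows that $|x^2-y^2|\le Cyh$. Hence $p(x)/p(y)$ and $q(x)/q(y)$ are $1+O(\zeta_0)$, and $hp'(x)/p(y)=O(\zeta_0)$. In particular, these $x$ lie in $(-1,1)$ when $\zeta_0$ is small. On $[-4,4]$, the function $\phi(\tau):=\varphi(y+h\tau)/\sqrt{S(y)}$ satisfies
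\[
 \phi''=-(1+O(\zeta_0))\phi+O(\zeta_0)\phi',\qquad \phi(0)^2+\phi'(0)^2=1 .
\]
By Gr\"onwall's inequality, $\phi''=-\cos(\tau-\tau_0)+O(\zeta_0)$ for some $|\tau_0|\le\pi$. We fix $\zeta_0$ so that $|\phi''|\ge\frac12$ for $|\tau-\tau_0|\le\frac12$. This gives $J$.

Suppose $\Omega\le\Omega_0$. Then $\phi(\tau):=\varphi(x_*\tau)/\sqrt{S(0)}$ satisfies
\[
 \big((1-x_*^2\tau^2)\phi'\big)'+(\Omega^2-b\tau^2)\phi=0,\qquad \phi(0)^2+\Omega^{-2}\phi'(0)^2=1,
\]
with $b:=\w^2x_*^4$. The parameters $(x_*,\Omega,b)$ lie in the compact set $[0,1]\times[\frac14,\Omega_0]\times[\frac1{16},\Omega_0^2]$. For parameters in this set no nonzero solution is affine, since $b\tau^2\phi$ would be the only term of degree at least two. By compactness, $\max|\phi''|\ge c$ and $\max|\phi'''|\le C$ on $[-\frac12,\frac12]$. This again gives $J$.

\emph{Step 2: $M\le C\sqrt{S(y)}\log X$.} By Lemma~\ref{lem:basic}(c), $|\varphi|$ attains its maximum in $[0,x_*]$. By Lemma~\ref{lem:basic}(a), there is then a point $0\le x_1\le\min\{x_*,1-1/(2X)\}$ with $|\varphi(x_1)|\ge M/2$. If $x_1\le y$, the claim follows because $S$ is nondecreasing. Otherwise we use $(p\varphi')^2\le VS\le V(y)S(y)$ on $[y,x_1)$ to obtain
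\[
 \frac M2\le\sqrt{S(y)}\,(1+H),\qquad H:=\sqrt{V(y)}\int_y^{x_1}\frac{{\rm d}x}{p}.
\]
We show that $H\le C\log X$. The integral is at most $\operatorname{artanh}x_1\le Cx_*\log X$. This suffices if $y=0$, since then $x_*\sqrt{V(y)}=\Omega\le\Omega_0$.

If $y>0$, put $r:=\w^2yp(y)/q(y)$, so that $\zeta_0\sqrt{V(y)}=y+r\le1+r$. For $r\le2$ the same bound on the integral suffices. For $r>2$ we have
\[
 x_*-y\le\frac{\sqrt\chi}{\w}-y\le\frac{q(y)}{2\w^2y}=\frac{p(y)}{2r}.
\]
Hence $p\ge p(y)/2$ on $[y,x_*]$, the integral is at most $1/r$, and $H\le2/\zeta_0$.

\emph{Step 3: $U:=\max\{M^2,S(y)\}\ge c(\w+j)^{1/8}$.} We first prove
\begin{equation}\label{eq:mass}
 \int_0^{x_*}\varphi^2\le CUx_*\Omega^{-1/4}.
\end{equation}
This is trivial if $\Omega\le\Omega_0$. Otherwise put $E:=S\sqrt V-\zeta p\varphi\varphi'$. Differentiation and \eqref{eq:virial} give $(S\sqrt V)'=\zeta(p\varphi\varphi')'$, so $E'=-\zeta'p\varphi\varphi'$. We also have $|p\varphi\varphi'|\le\frac12S\sqrt V$. Therefore, on $[0,y]$,
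\[
 \tfrac12S\sqrt V\le E\le\tfrac32S\sqrt V,\qquad |E'|\le|\zeta'|E .
\]
The function $\zeta^2$ is rational of bounded degree, and $0\le\zeta\le1$ on $[0,y]$. So $\int_0^y|\zeta'|\le C$, and consequently $S(x)\le CS(y)\sqrt{V(y)/V(x)}$ for $x\le y$. With \eqref{eq:V} and \eqref{eq:y}, this gives
\[
 \varphi(x)^2\le CU\min\Big\{1,\frac{\Omega^{-1/3}}{1-x/x_*}\Big\}\le CU\Omega^{-1/4}(1-x/x_*)^{-3/4}.
\]
By \eqref{eq:y} and $\varphi^2\le U$, the same bound holds for $y\le x<x_*$. Integration proves \eqref{eq:mass}.

If $x_*<1$, then $q=\w^2(x_*^2-x^2)$. Lemma~\ref{lem:basic}(c) then shows that the integral of $\varphi^2$ over $x_*(1+\tau)\le x\le1$ is at most $\frac1{2\tau}\int_0^{x_*}\varphi^2$. Taking $\tau=\Omega^{-1/8}$, we obtain in all cases
\[
 1=\int_0^1\varphi^2\le\Big(1+\frac1{2\tau}\Big)\int_0^{x_*}\varphi^2+Ux_*\tau\le CUx_*\Omega^{-1/8}.
\]
Thus $U\ge c(\Omega/x_*^2)^{1/8}$. By \eqref{eq:chi}, $\Omega/x_*^2=\max\{\sqrt\chi,\w\}\ge(\w+j)/2$, which completes Step 3.

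Steps 2 and 3 give $\sqrt{S(y)}\ge c(\w+j)^{1/16}/\log X\ge c(\w+j)^{1/20}$. Step 1 now yields the proposition.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:single}}

(i) Apply Proposition~\ref{prop:structure} with a large multiple $K'$ of $K$. Let $-1=a_0<\dots<a_r=1$ be the resulting partition, and let $\operatorname{cl}_i$ be the clamp onto $[a_{i-1},a_i]$. Then
\[
 \varphi(x)=\varphi(a_0)+\sum_{i=1}^r\big(\varphi(\operatorname{cl}_i(x))-\varphi(a_{i-1})\big).
\]
As $r\le C$, it suffices to approximate $\varphi$ on each interval, to accuracy $2e^{-K'}$, by a light NN. On an interval shorter than $e^{-5K'}$ a constant suffices. On a longer interval of type (P), we rescale to $[0,1]$ and use Lemmas~\ref{lem:basic}(a) and~\ref{lem:elem}(a).

On an interval of type (E), let $s=\log|x-a|$ range over $[s_1,s_2]$. Each exponent can be written as
\[
 F=\gamma s+P_1(\tau_1)+P_2(\tau_2),\qquad \tau_1:=e^{(s_1-s)/2}\in[0,1],\quad\tau_2:=e^{(s-s_2)/2}\in[0,1],
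\]
where $P_1,P_2$ are polynomials of degree $O(K)$ with moderate coefficients. We compute successively
\[
 s,\qquad(\tau_1,\tau_2),\qquad(\re F,\im F),\qquad(e^{\re F},\cos\im F),\qquad e^{\re F}\cos\im F,
\]
using Lemma~\ref{lem:elem} and the product network of Appendix~\ref{app}. After each operation we clamp every coordinate to the range of its exact values, which does not increase its error. On these ranges each exact operation has a moderate Lipschitz constant. There are boundedly many operations, so performing each to accuracy $e^{-K''}$ suffices, where $K''$ is a large multiple of $K'$. The resulting NN is light.

(ii) Suppose that $\Rl(\Phi)$ has $P$ affine pieces on $[-1,1]$. Then it is affine on a subinterval of length $|J|/P$ of the interval $J$ from Proposition~\ref{prop:curv}. Take the second difference of $\varphi-\Rl(\Phi)$ at the endpoints and midpoint of this subinterval. It gives
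\[
 \frac{|J|^2}{4P^2}\min_J|\varphi''|\le4\eps,\qquad\text{so}\qquad P\ge c(\w+j)^{1/40}\eps^{-1/2}.
\]
Write $L=L(\Phi)$ and $W=W(\Phi)$. By \eqref{eq:pieces}, $L\log(1+W/L)\ge K/40-C$. Since $\|\varphi\|_\infty\ge1>\eps$, we also have $W\ge1$, and hence $L\log(1+W/L)\ge\log2$. Together these bounds give $L\log(1+W/L)\ge cK$. The remaining inequality follows from $\log(1+t)\le t$. \qed

\subsection{A preliminary result for Theorem~\ref{thm:pet}}

We need a single mesh that serves the first $N$ Slepian functions. Its number of cells must not grow with the bandwidth.

\begin{lemma}\label{lem:mesh}
Let $N\in\N$ and let $K\ge2+\log(\w+N)$ be an integer. There is a partition of $[-1,1]$ into at most $C(1+N/K)$ intervals such that, on each of them, every $\varphi_{\w,j}$ with $j<N$ is within $e^{-K}$ of a real polynomial of degree at most $CK$.
\end{lemma}

\begin{proof}
Put $M:=N+K$, $h:=K/M$ and $a:=8\sqrt{M/\w}$. By Lemma~\ref{lem:basic}(a), $\varphi$ and $\varphi'$ are moderate on $[-1,1]$. A Taylor polynomial gives the claim on a cell $J$ whenever $\varphi$ is moderate on the disc of radius $2|J|$ about an endpoint of $J$.

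\emph{Case $a>1/2$.} Here $\w\le CM$ and $\chi\le CM^2$. The function $f(\theta):=\varphi(\cos\theta)$ satisfies
\[
 f''+\cot\theta\,f'+(\chi-\w^2\cos^2\theta)f=0 .
\]
Each $\theta$ with $0\le\re\theta\le\pi$ and $|\im\theta|=h$ can be joined to $[h,\pi-h]$ by a path of length at most $2h$ that stays in $|\im\theta|\le h$ and at distance at least $h$ from $\pi\Z$. On this path $|\cot\theta|\le C/h\le CM$. By Gr\"onwall's inequality, $|f|+|f'|/M$ grows along it by at most $e^{CMh}=e^{CK}$. So $\varphi$ is moderate on the ellipse $\{\cos(\theta+ih):\theta\in\R\}$, and also inside it by the maximum principle.

For real $\theta$ and $\theta_0\in[0,\pi]$,
\[
 |\cos(\theta+ih)-\cos\theta_0|=2\Big|\sin\frac{\theta+\theta_0+ih}2\Big|\Big|\sin\frac{\theta-\theta_0+ih}2\Big|\ge\frac h2\max\{h,\sin\theta_0\},
\]
because both factors are at least $h/2$ and one of them is at least $\frac12\sin\theta_0$. Take the nodes $\cos(k\pi/R)$, $0\le k\le R$, with $R:=\lceil8\pi/h\rceil$. A cell with endpoint $\cos\theta_0$ has length at most $\frac h8(\sin\theta_0+h)$. The required disc therefore lies inside the ellipse.

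\emph{Case $a\le1/2$.} Lemma~\ref{lem:basic}(b) gives $\chi\le4\w M=\w^2a^2/16$. Divide $[-a,a]$ into $\lceil8/h\rceil$ equal cells. The required discs have radius at most $ah/2$ and lie in $|z|\le3a/2\le3/4$. There $|q/p|\le C(\w a)^2$ and $|p'/p|\le C\w a$. Gr\"onwall's inequality gives growth by at most $e^{C\w a^2h}\le e^{CK}$, as needed.

On the two remaining intervals we use the zero polynomial. By parity it is enough to consider $[a,1]$. For $x\ge a/2$ we have $-q\ge\w^2a^2/8$. Put $m(x):=\int_x^1\varphi^2$ and $\mu:=\w a/2$. Integrating \eqref{eq:virial} over $[x,1]$ gives $pm''\ge\mu^2m$, and hence $m''\ge\mu^2m$. Since $m'\le0$, the function $m'^2-\mu^2m^2$ is nonincreasing, and it is nonnegative at $1$. Thus $m'\le-\mu m$ on $[a/2,1]$. By Lemma~\ref{lem:basic}(c), for $x\ge a$,
\[
 \varphi(x)^2\le\frac4a\,m(3a/4)\le\frac4a\,e^{-\w a^2/8}\le\sqrt\w\,e^{-8M}\le e^{-2K}.\qedhere
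\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pet}}

In this proof all constants, including those in the word ``moderate'', may depend on $d$.

(i) We compute a few global functions once, and then cut all local basis functions out of them by taking minima.

\emph{Step 1: univariate systems.} Let $K'$ be a large multiple of $K$. For each power of two $N\le2^dn$, we construct a finite set $\mathcal U_N$ of functions $u:[-1,1]\to[0,1]$. Each $u$ comes with a \emph{profile} $\pi_u:[-1,1]\to[0,1]$ and a continuous piecewise affine function $T_u$ with at most three breakpoints. At every point they satisfy
\begin{equation}\label{eq:alt}
 u=\pi_u\le T_u\qquad\text{or}\qquad u=T_u=0 .
\end{equation}

If $d=1$ or $N\ge K$, take the mesh of Lemma~\ref{lem:mesh} with parameter $K'$. Let $\sigma$ be a continuous zigzag function that maps each cell affinely onto $[0,1]$. The set $\mathcal U_N$ contains two kinds of functions:
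\begin{itemize}
\item the nodal hat functions $u$ of the mesh, with profile $\sigma$ or $1-\sigma$, and $T_u:=u$;
\item the functions $u=\mathbf 1_J\,\sigma^k(1-\sigma)$, for cells $J$ and $1\le k\le CK'$, with profile $\sigma^k(1-\sigma)$ and $T_u:=\mathbf 1_J\min\{\sigma,1-\sigma\}$.
\end{itemize}
Then $\#\mathcal U_N\le C(N+K)$. Correct each polynomial from Lemma~\ref{lem:mesh} by an affine function so that it interpolates $\varphi_{\w,j}$ at the ends of its cell. Its coefficients in the variable $\sigma$ are moderate, as in Lemma~\ref{lem:elem}(a). Hence every $\varphi_{\w,j}$ with $j<N$ is within $2e^{-K'}$ of a linear combination of $\mathcal U_N$ with moderate coefficients.

If $d\ge2$ and $N<K$, let $\mathcal U_N$ consist of the constant $1$ and the functions $\frac12(1+\varphi_{\w,j}/\|\varphi_{\w,j}\|_\infty)$, $j<N$. Put $\pi_u:=u$ and $T_u:=1$. The same approximation property then holds with no error.

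In both cases there are $O(K)$ distinct profiles. For $d\ge2$ we always have $\#\mathcal U_N\le CN$.

\emph{Step 2: features.} Let $\ell:=\lfloor\log_2n\rfloor+d$. Rounding each $\nu_k+1$ up to a power of two shows that $\Lambda$ is covered by the boxes $\prod_k[0,N_k)$, where the $N_k$ are powers of two with product $2^\ell$. There are at most $(\ell+1)^{d-1}$ boxes. A \emph{feature} is a product $u_1\otimes\dots\otimes u_d$ with $u_k\in\mathcal U_{N_k}$ for one of these boxes. By \eqref{eq:hc}, there are at most $C\#\Lambda$ features if $d\ge2$, and at most $C(n+K)$ if $d=1$.

We have $\#\Lambda\le e^{dK}$. By Step 1 and Lemma~\ref{lem:basic}(a), we can fix $K'$ so that each $\varphi_{\w,\vec\nu}$, $\vec\nu\in\Lambda$, is within $\eps/(2\sqrt{\#\Lambda})$ of a linear combination of features with moderate coefficients. All profiles take values in $[0,1]$, so \eqref{eq:alt} gives the exact identity
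\begin{equation}\label{eq:min}
 \prod_{k=1}^du_k(x_k)=\min\Big\{\prod_{k=1}^d\pi_{u_k}(x_k),\ T_{u_1}(x_1),\dots,T_{u_d}(x_d)\Big\}.
\end{equation}

\emph{Step 3: the network.} We emulate all features to accuracy $e^{-K''}$, where $K''$ is a large multiple of $K'$. First we compute the profiles. The zigzag functions cost $O(n+K)$ weights in total. By Proposition~\ref{prop:mono}, the polynomial profiles of one system cost a further $O(K\log K)$. For $d=1$ only one system is used.

For $d\ge2$, there are $O(K)$ systems in each coordinate. The $O(K)$ Slepian profiles in each coordinate are supplied by Theorem~\ref{thm:single}(i). Including padding to a common depth, all profiles cost $O(n+K^3)$. We then form the products of profiles in \eqref{eq:min}. There are $O(K^{d-1})$ boxes and $O(K^d)$ products per box, and each product costs $O(K)$. This adds $O(K^{2d})$ weights.

The input is carried through these $O(K)$ layers. Then \eqref{eq:min} yields each feature with $O(1)$ further layers and weights. Taking the minimum does not increase the error. Neither does a final ReLU, since features are nonnegative. The approximate features form the last hidden layer.

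The number of features is moderate. So for $K''$ large, each $\varphi_{\w,\vec\nu}$ is within $\eps/\sqrt{\#\Lambda}$ of a fixed linear combination $\psi_{\vec\nu}$ of these neurons. For $g=\sum_{\vec\nu}b_{\vec\nu}\varphi_{\w,\vec\nu}$, let $\Psi_g$ output $\sum_{\vec\nu}b_{\vec\nu}\psi_{\vec\nu}$. Its last layer is linear in $g$ and has at most one weight per feature. The Cauchy--Schwarz inequality gives $\|g-\Rl(\Psi_g)\|_\infty\le\eps\|g\|$, and the size and depth are as stated.

(ii) Write $\tilde g:=\Rl(\Psi_g)$. The map $g\mapsto\tilde g$ is linear, and
\[
 \|\tilde g\|_m\ge(\alpha-\eps)\|g\|\ge\tfrac\alpha2\|g\|,\qquad\|\tilde g\|\le\tfrac32\|g\| .
\]
So there is a unique minimizer $g^\natural$. The sample vector of $\tilde g^\natural$ is an orthogonal projection of the data. Hence, for every $g\in\SL$,
\[
 \|\tilde g^\natural-\tilde g\|\le\frac3\alpha\|\tilde g^\natural-\tilde g\|_m\le\frac3\alpha\big(\|f-\tilde g\|_\infty+\|\vec e\|_2\big).
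\]
The claim follows from the triangle inequality and $\|f-\tilde g\|_\infty\le\|f-g\|_\infty+\eps\|g\|$.

(iii) Let $W:=\sup_gW(\Psi_g)$. The realizations are affine combinations of at most $W$ fixed nonconstant neurons, or of the $d$ inputs if there is no hidden layer. They therefore lie in a space of dimension at most $W+d+1$. As $\eps<1$, no nonzero $g\in\SL$ is orthogonal to this space. Hence $W\ge\#\Lambda-d-1$.

Next take $g=\varphi_{\w,(n-1,0,\dots,0)}$, and fix $x_2,\dots,x_d$ at a point where $|\varphi_{\w,0}|\ge1$. Absorbing these inputs into the biases does not increase the size. After rescaling the output, we obtain an NN that approximates $\varphi_{\w,n-1}$ to accuracy $\eps$. Theorem~\ref{thm:single}(ii) gives $W\ge cK$, and the two bounds together prove (iii). \qed

\section{Conclusion}\label{sec:conclusion}

For a single Slepian function, the upper and lower bounds differ by the factor $\log K$, and we have not closed this gap. Counting affine pieces cannot raise the lower bound. Indeed, by Lemma~\ref{lem:basic}(a), interpolation on a uniform grid of $e^{CK}$ points is already accurate enough. In the upper bound, the factor enters only through Proposition~\ref{prop:mono}. A version of that result with size $O(K)$ would therefore settle the order.

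For the whole Slepian span, Theorem~\ref{thm:pet} gives the exact order once $\#\Lambda$ exceeds a power of $K$. We do not claim that the additive term $K^{2d}$ is optimal, and we have not tracked how the constants depend on $d$. The lower bound of order $\#\Lambda$ uses the fact that the hidden layers are fixed, so it says nothing about fully trained networks.

Finally, our constructions are stated in exact arithmetic and contain steep switches. We have not tested them numerically. In particular, we do not know whether they are useful as initializations for gradient-based training, a role in which Slepian networks performed well in \cite{NLBB}.

\appendix

\section{Rules of network calculus}\label{app}

\paragraph{Composition and parallelization.} The identity $z=\varrho(z)-\varrho(-z)$ carries a real number through a layer with $O(1)$ weights. It allows any chain of NNs or affine maps to be composed. The depths add, the size is at most four times the sum of the sizes, and the entries keep their magnitudes. NNs of equal depth can be run in parallel, and their sizes add. Increasing the depth of an NN with $k$ outputs by $\ell$ layers at most doubles its size and adds $O(k\ell)$ weights.

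\paragraph{Piecewise affine functions.} A continuous piecewise affine function of one variable with $k$ breakpoints is realized with one hidden layer and size $O(k+1)$. The entries are moderate if its slopes, its breakpoints and its value at $0$ are. In particular, $|z|$ and the clamp $\min\{\max\{z,a\},b\}$ onto $[a,b]$ have bounded size and depth. So do the minimum and maximum of two numbers and the median of three.

\paragraph{Products.} For $M\ge1$ and $\delta\in(0,1/2)$, the product $xy$ is approximated on $[-M,M]^2$ to accuracy $\delta$ by an NN with bounded width, bounded entries and depth $O(\log(M/\delta))$. See \cite{Yar} and \cite[Proposition~III.3]{EPGB}.

\paragraph{Counting pieces.} Let $\Phi$ have one input, depth $L$ and size $W$. Let $n_l$ be the number of neurons in hidden layer $l$ with a nonzero incoming weight, so that $\sum_ln_l\le W$. On an interval where the preceding layer is affine, each such neuron creates at most one breakpoint. By the arithmetic--geometric mean inequality, the number $P$ of affine pieces of $\Rl(\Phi)$ satisfies
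\begin{equation}\label{eq:pieces}
 P\le\prod_{l<L}(1+n_l)\le(1+W/L)^L .
\end{equation}

\end{document}
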